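# Continuous Greedy via Few Samples: Tight Bounds for the Sampling Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples per gradient the continuous greedy algorithm needs. Consider maximizing a monotone submodular function over a matroid on $N$ items, with every gradient estimated from $T$ fresh samples. We show that the worst-case approximation ratio is $\Theta(\min\{1,\,T/(\ln N\,\ln 2T)\})$. We also show that $T=\Theta(\ln N\,(\ln\ln N+\varepsilon^{-2}))$ samples are necessary and sufficient for a ratio of $1-1/e-\varepsilon$, for all $\varepsilon$ down to a fixed inverse power of $N$. Earlier guarantees for this estimator require a sample size at least linear in the rank of the matroid.

## 1 Introduction.

Many selection problems, such as summarization, facility location, and influence maximization, amount to maximizing a monotone submodular function over a matroid. The classic greedy algorithm gives a $1/2$ approximation [4]. The *continuous greedy* algorithm [2, 3] raises this to $1-1/e$ by following the gradient of the multilinear relaxation. This gradient is an expectation, and is normally replaced by an average over $T$ random sets.

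The cost of this average motivated Özcan, Moharrer, and Ioannidis [1] to introduce a deterministic estimator based on Taylor series. The sampling guarantee that they quote has $T$ growing as $N^2d^4$, where $d$ is the rank. Their experiments use only $T=1,10,100,1000$, and they observe that small values already work well. They suggest the $1/2$ guarantee of the classic greedy algorithm as the reason.

This raises a question that appears not to have been studied: *what is the approximation ratio of continuous greedy as a function of $T$?* We answer it up to constant factors. No constant $T$ guarantees $1/2$, or any other constant. However, slightly more than logarithmically many samples recover $1-1/e$, whatever the rank.

Our contributions are as follows:

- We prove that the worst-case ratio is $\Theta(\min\{1,T/(\ln N\ln 2T)\})$. In particular, one sample per iteration gives $\Theta(1/\ln N)$.
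- We prove that the sample size needed for $1-1/e-\varepsilon$ is $\Theta(\ln N(\ln\ln N+\varepsilon^{-2}))$. The algorithm is unmodified: it uses no momentum and no preprocessing.
- We construct the matching hard instances from coverage functions and partition matroids. They work for every tie-breaking rule and for arbitrarily small step sizes.
- We deduce a worst-case separation between the two estimators compared in [1].

Sections 2 and 3 cover related work and background. Sec. 4 presents the inequality on which the analysis rests. We state the main results in Sec. 5, describe the hard instances in Sec. 6, and conclude in Sec. 7. Longer proofs are in the appendices.

## 2 Related Work.

**Sample Sizes for Continuous Greedy.** Calinescu et al. [2] take enough samples to make every partial derivative accurate. The accelerated variant of Badanidiyuru and Vondrák [5] uses $O(d\varepsilon^{-2}\log N)$ samples per estimate. The factor $d$ can be reduced by first fixing part of the solution with a different algorithm, as in Buchbinder et al. [6]; see also Kulik et al. [7]. For the algorithm run on its own, we know of no earlier guarantee with $T=o(d)$, and of no lower bound on $T$.

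**Stochastic Submodular Maximization.** Hassani et al. [8] show that continuous greedy with a fixed batch size can be arbitrarily bad when the *objective* is random. In our setting the objective is known, and only its input is sampled. Averaging gradients across iterations permits one sample per iteration [9, 10], but this is a different algorithm.

**Other Fast Algorithms.** Poisson process methods achieve $1-1/e-\varepsilon$ with linearly many queries on partition matroids [11]. Terao [12] achieves nearly linearly many on all matroids, by local search on a different potential. We do not improve these total query counts. Our subject is the sampling estimator itself.

**Connection to Other Works.** Lem. 4.1 is the multiple-exposure argument of Bollobás and Thomason [13], applied to level sets. Related moment inequalities are known as restricted hypercontractivity [14]. Mixtures of scaled copies of the multilinear relaxation underlie the non-oblivious local search of Filmus and Ward [15]. We use such a mixture only in the analysis.

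## 3 Technical Preliminaries.

### 3.1 Submodularity and Matroids.

Let $f:\{0,1\}^N\to\mathbb R_+$ be monotone and submodular. Write $\Delta_if(\mathbf x)=f([\mathbf x]_{+i})-f([\mathbf x]_{-i})$, where $[\mathbf x]_{+i}$ and $[\mathbf x]_{-i}$ set coordinate $i$ to $1$ and $0$. This function is non-negative and non-increasing in $\mathbf x$. Let $P$ be the polytope of a matroid of rank $d\ge1$.

We write $\mathbf x\sim\mathbf y$ when the $x_i$ are independent Bernoulli variables with means $y_i$. The multilinear relaxation is $G(\mathbf y)=\mathbb E_{\mathbf x\sim\mathbf y}f(\mathbf x)$, and $G^*=\max_PG$. The derivative $\partial_iG(\mathbf y)=\mathbb E_{\mathbf x\sim \mathbf y}\Delta_if(\mathbf x)$ is non-negative and non-increasing in $\mathbf y$. Consequently,
$$G(\mathbf z)-G(\mathbf y)\le G(\mathbf z\vee\mathbf y)-G(\mathbf y)\le\langle\mathbf z,\nabla G(\mathbf y)\rangle\qquad\text{for all }\mathbf y,\mathbf z\in[0,1]^N.\tag{3.1}$$

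### 3.2 Continuous Greedy with the Sampling Estimator.

We study the following algorithm, called SAMP in [1].

> **Algorithm 1.** Set $\mathbf y_0=\mathbf 0$. For $k=0,\dots,K-1$:
> 1. Draw independent $\mathbf x^{(1)},\dots,\mathbf x^{(T)}\sim\mathbf y_k$.
> 2. Set $v_{k,i}=\frac1T\sum_{\tau=1}^T\Delta_if(\mathbf x^{(\tau)})$ for every item $i$.
> 3. Choose $\mathbf m_k\in\arg\max_{\mathbf m\in P}\langle\mathbf m,\mathbf v_k\rangle$, and set $\mathbf y_{k+1}=\mathbf y_k+\mathbf m_k/K$.
>
> Return $\mathbf y_K$.

All our results, positive and negative, hold for every way of breaking ties in step 3. As in [1], we measure the value $G(\mathbf y_K)$. Swap rounding [16] turns $\mathbf y_K$ into a feasible set with no loss in expectation.

## 4 Thinned Relaxations.

We call $\mathbf y\mapsto G(\mathbf y/s)$, for $s\ge1$, a *thinned relaxation*. It never exceeds $G(\mathbf y)$. Nevertheless, its gradient controls the upper tail of the marginals sampled at $\mathbf y$.

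**Lemma 4.1.** *For every item $i$, every $\mathbf y\in[0,1]^N$, and every integer $s\ge1$,*
$$\int_0^\infty\Pr_{\mathbf x\sim\mathbf y}[\Delta_if(\mathbf x)>\theta]^{1/s}\,d\theta\le(\partial_iG)(\mathbf y/s).$$

*Proof.* The set $D=\{\mathbf x:\Delta_if(\mathbf x)>\theta\}$ is down-closed. The union of $s$ independent samples from $\mathbf y/s$ has independent coordinates with means at most $\mathbf y$. It therefore lies in $D$ with probability at least $\Pr_{\mathbf y}[D]$. When it does, all $s$ samples lie in $D$. Hence $\Pr_{\mathbf y}[D]^{1/s}\le\Pr_{\mathbf y/s}[D]$. Integrate over $\theta$. ∎

## 5 Main Results.

### 5.1 Motivation and Intuition.

Step 3 favors items whose marginals were overestimated. Suppose a marginal equals $1$ with probability $e^{-a}$, and $0$ otherwise. Among $N$ such items, one may look useful in about $(\ln N)/a$ samples, even when $e^{-a}$ is negligible. An individual step can thus be nearly worthless.

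We therefore account for errors over the whole run. A marginal is rarely positive only if the algorithm has already collected the value behind it, and selecting the item again increases $a$. The illusory gain per unit of collected value is then roughly
$$\int_1^{\ln N}\frac{\ln N}{Ta}\,da=\frac{\ln N\,\ln\ln N}{T}.$$
Thinned relaxations make this heuristic rigorous, with $s$ in the role of $a$.

### 5.2 An Envelope for the Estimator.

For $N\ge2$, let $p=\ln(2NT)$ and $\kappa=p/T$. Let $\mathcal S$ be the set of $s\in\{1,2,4,\dots\}$ with $\kappa/2<s<4p$. Note that $|\mathcal S|\le\log_2(16\min\{p,T\})$. Define
$$\Phi(\mathbf y)=G(\mathbf y)+12\sqrt\kappa\,G(\mathbf y/4)+22\kappa\sum_{s\in\mathcal S}G(\mathbf y/s).$$

**Lemma 5.1.** *Let $\mathbf v$ be the estimate from $T$ samples at $\mathbf y$. For every random $\mathbf m\in P$, which may depend on the samples,*
$$\mathbb E\langle\mathbf m,\mathbf v\rangle\le\mathbb E\langle\mathbf m,\nabla\Phi(\mathbf y)\rangle+\frac{G^*}{2T}.$$

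The proof is in App. A. Since the bound is a gradient, it telescopes along the run.

### 5.3 Approximation Guarantees.

Below, $c$ and $C$ are positive absolute constants, and
$$\rho(N,T)=\min\Big\{1,\ \frac{T}{\ln N\,\ln 2T}\Big\}.$$

**Theorem 5.1.** *Let $N\ge2$ and $T\ge1$.*

*(a) For every instance and every $K\ge4d$, we have $\mathbb E\,G(\mathbf y_K)\ge c\,\rho(N,T)\,G^*$.*

*(b) For some coverage function and partition matroid on $N$ items, $\mathbb E\,G(\mathbf y_K)/G^*\le C\rho(N,T)$ for every $K\ge N$.*

**Theorem 5.2.** *Let $N\ge3$ and $0<\varepsilon\le1/2$.*

*(a) If $K\ge Cd/\varepsilon^2$ and $T\ge C\ln(N/\varepsilon)\,(\ln\ln N+\varepsilon^{-2})$, then every instance satisfies*
$$\mathbb E\,G(\mathbf y_K)\ge(1-1/e-\varepsilon)\,G^*.$$

*(b) Let $N$ be sufficiently large, $\varepsilon\ge N^{-c}$, and $T\le c\ln N\,(\ln\ln N+\varepsilon^{-2})$. For some coverage function and partition matroid on $N$ items, the inequality in (a) fails for every $K\ge N$.*

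Parts (a) are proved in App. B, and parts (b) in Sec. 6.3. Note that the $\ln\ln N$ term is not multiplied by any power of $1/\varepsilon$. The reason is that any value responsible for strongly misleading estimates is collected early in the run. Once $T\ge C\ln N\ln\ln N$, this head start outweighs the time lost later.

### 5.4 Time Complexity.

An iteration evaluates $f$ at most $(N+1)T$ times. For fixed $\varepsilon$, Alg. 1 thus needs $O(Nd\ln N\ln\ln N)$ evaluations. This is below the $O(Nd\ln^2N)$ bound for the accelerated variant in [5], although the different algorithms of [11, 12] use fewer.

## 6 Examples.

Both hard instances are weighted coverage functions. They contain *good items*, which form a valuable feasible set, and *decoys*, which the estimator prefers. An item has *private weight* $w$ if it covers an element of weight $w$ that no other item covers. This adds exactly $w$ to its estimate.

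Each instance has $\nu\le N^{1/6}$ items. We pad it to $N$ items using a part of capacity zero. Throughout, $N$ is sufficiently large.

### 6.1 The Pipeline Instance.

Let $n=\lfloor(\ln N)/12\rfloor$, and assume $T\le n^2$. Let $h=\lceil\sqrt n\rceil$, and let $L$ be the largest integer with $16^{L-1}\le\min\{T,n^{1/3}\}$. For $0\le\ell<L$, put
$$j_\ell=16^\ell,\qquad M_\ell=2^{(2j_\ell+1)h},\qquad a_\ell=\frac{nLM_\ell2^n}{8j_\ell}.$$

There are $M=M_{L-1}$ *cells*. Each cell contains $3L$ *batches*, numbered $b=1,\dots,3L$. Each batch of a cell consists of $2^n$ elements of weight $1$, called *leaves*. For every $\ell$, divide the cells into consecutive *$\ell$-groups* of $M_\ell$ cells. These divisions are nested. The matroid has two kinds of parts.

- **One part per cell**, of capacity $4^h$. It has $4^h$ *fillers* of private weight $\omega$, and $4^h$ *switches*. Every switch covers all leaves of the cell, together with one further element of weight $2T\omega$ that belongs to the cell.
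- **One part of type $\ell$ per $\ell$-group**, of capacity $a_\ell$. It has $a_\ell$ good items of private weight $(j_\ell-\frac12)/T$. For every leaf of the group, it also has $a_\ell$ decoys. Each of them covers that leaf and has private weight $(3L-b)\omega$, where $b$ is the leaf's batch.

We take $\omega>0$ so small that $3L\omega<1/(2T)$ and all weights involving $\omega$ sum to at most $1$. Since $\ln M=O(n^{5/6})$, we have $2^n\le\nu\le4^{n+o(n)}\le N^{1/6}$.

The idea is that the switches prevent a part of type $\ell$ from seeing any leaf uncovered in more than $j_\ell$ samples. The private weights then make it use the batches in order. A batch can thus distract all $L$ types in turn, while its weight is collected only once.

**Theorem 6.1.** *On this instance, $\mathbb E\,G(\mathbf y_K)/G^*=O(T/(nL))$ for every $K\ge N$.*

The proof is in App. D. It applies equally after any rounding that preserves the marginals $\mathbf y_K$.

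### 6.2 The Grid Instance.

This is a variant of the familiar rows-versus-columns example for greedy coverage. Let $d=\lfloor N^{1/12}\rfloor$ and $d^{-1/100}\le\varepsilon\le1/500$. Choose $\eta\in[8\varepsilon,9\varepsilon]$ so that $d'=(1-\eta)d$ is an integer.

The elements form a $d\times d$ grid and have weight $1/d$ each. For every row $o$ there is a part of capacity one. It contains a good item covering row $o$. For each $u\le d'$, it also contains a decoy $(o,u)$, which covers column $u$ and has private weight $\omega_u=d^{-1/4}+u/(d^3T)$. Here $d^2/2\le\nu\le d^2$.

**Theorem 6.2.** *If $T\le c\,\varepsilon^{-2}\ln d$ for a small enough constant $c$, then on this instance $\mathbb E\,G(\mathbf y_K)<(1-1/e-\varepsilon)G^*$ for every $K\ge N$.*

The proof is in App. E.

### 6.3 Consequences.

*Proof of Thm. 5.1(b).* If $N$ is bounded or $T>n^2$, then $\rho=\Omega(1)$ and the claim is trivial. Otherwise $L=\Omega(\ln2T)$, and Thm. 6.1 applies. ∎

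*Proof of Thm. 5.2(b).* If $\varepsilon>1/500$ or $\varepsilon^{-2}\le\ln\ln N$, then $T=O(c\ln N\ln\ln N)$. For small $c$, Thm. 5.1(b) then gives a ratio below $1/10<1-1/e-\varepsilon$. Otherwise $T\le2c\,\varepsilon^{-2}\ln N$, and Thm. 6.2 applies. ∎

The logarithmic influence maximization objective of [1] is built from terms $\ln(1+g)$, where $g$ is a coverage function with values in $[0,1]$. On such functions, the two estimators can be separated.

**Corollary 6.1.** *For $f=\ln(1+g)$ and all sufficiently large $K$, continuous greedy with the degree-one Taylor estimator of [1] has ratio at least $0.43$. With $T$ samples, its worst-case ratio on this class is $\Theta(\rho(N,T))$.*

*Proof.* The degree-one estimator is a positive multiple of the exact gradient of the relaxation of $g$. Since $g\ln2\le f\le g$, the ratio is at least $(1-1/e)\ln2-o(1)>0.43$ as $K\to\infty$.

For sampling, the guarantee is Thm. 5.1(a). Conversely, let $g_0$ be the function from Thm. 5.1(b), and take $g=\zeta g_0$. Then $f/\zeta\to g_0$ as $\zeta\to0$. There are finitely many sample tuples and vertices of $P$. So for small $\zeta$, every maximizer in step 3 for $f$ is also one for $g_0$. A run on $f$ is therefore a run on $g_0$ under some tie-breaking rule, and the two ratios differ by a factor of at most $1/\ln2$. ∎

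## 7 Conclusion.

The sampling estimator needs order $\ln N\ln\ln N$ samples to give any constant ratio, and the same order suffices to come within any fixed $\varepsilon$ of $1-1/e$. The results are asymptotic, and we have not optimized the constants. Two questions remain: the leading constant of the threshold, and whether the $\varepsilon^{-2}$ term is still necessary when the value is measured after rounding.

## A Proof of Lemma 5.1

We first bound a binomial upper quantile by a combination of roots of its success probability. Define
$$\chi(q)=q+3\sqrt\kappa\,q^{1/4}+22\kappa\sum_{s\in\mathcal S}\frac{q^{1/s}}s.$$

**Lemma A.1.** *If $Z\sim\mathrm{Bin}(T,q)$, then $\Pr[Z/T>\chi(q)]\le e^{-p}$.*

*Proof.* If $q\le e^{-2p}$, then $\Pr[Z>0]\le Tq\le e^{-p}$.

If $q\ge\kappa^2$, then $\sqrt{2\kappa q}+\kappa\le3\sqrt\kappa\,q^{1/4}$. Bernstein's inequality gives $\Pr[Z/T>q+\sqrt{2\kappa q}+\kappa]\le e^{-p}$.

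In the remaining case, $q=e^{-a}<\kappa^2$ with $a<2p$. Let $s$ be the least element of $\mathcal S$ with $s\ge a$; it exists because $\max\mathcal S\ge2p$. Then $\chi(q)\ge22\kappa/(es)\ge8\kappa/s$. If $s\le8\kappa$, then $\chi(q)\ge1$ and we are done.

So let $s>8\kappa$. If $s$ were $\min\mathcal S$, which is at most $\max\{1,\kappa\}$, we would have $s=1$ and $\kappa<1/8$. This would give $a>\ln64>s$, a contradiction. Hence $s/2\in\mathcal S$, so $a>s/2$ and $\chi(q)\ge4\kappa/a$. Finally,
$$\Pr[Z\ge4p/a]\le e^{-2p}\,\mathbb E\,e^{aZ/2}\le\exp(-2p+T\sqrt q)\le e^{-p}.\qquad∎$$

To prove Lem. 5.1, fix an item $i$ that is not a loop, so that $0\le\Delta_if\le G^*$. Let $q_\theta=\Pr_{\mathbf y}[\Delta_if>\theta]$, and let $\hat q_\theta$ be the corresponding frequency in the $T$ samples. Then $v_i=\int_0^{G^*}\hat q_\theta\,d\theta$. By Lem. 4.1 and the chain rule, $\int_0^{G^*}\chi(q_\theta)\,d\theta\le\partial_i\Phi(\mathbf y)$. Hence, by Lem. A.1,
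$$\mathbb E\big(v_i-\partial_i\Phi(\mathbf y)\big)_+\le\int_0^{G^*}\mathbb E\big(\hat q_\theta-\chi(q_\theta)\big)_+d\theta\le e^{-p}G^*.$$
We have $m_i\in[0,1]$, and $m_i=0$ for loops. Summing over $i$ and using $Ne^{-p}=1/(2T)$ completes the proof. ∎

## B Proof of Theorems 5.1(a) and 5.2(a)

Subtracting $f(\mathbf 0)$ does not change the run and cannot increase the ratio. So assume $f(\mathbf 0)=0$ and $G^*=1$. Write $\bar G_k=\mathbb E\,G(\mathbf y_k)$ and $\bar\Phi_k=\mathbb E\,\Phi(\mathbf y_k)$; both are non-decreasing in $k$. For real $S\ge1$, let $A_S=\max_{\mathbf z\in P}G(\mathbf z/S)$. In particular, $A_1=1$.

**Lemma B.1.** *Let $0<\sigma<1$, $K\ge d/\sigma^2$, and $k\le(1-\sigma)K$. For every $S\ge1$,*
$$\bar\Phi_{k+1}-\bar\Phi_k\ge\frac{1-\sigma}K\Big(S(A_S-\bar G_k)-\frac1{2T}\Big).\tag{B.1}$$

*Proof.* All coordinates of $\mathbf y_k$ are at most $1-\sigma$. Hence, for $s\ge1$, a sample from $\mathbf y_{k+1}/s$ is the union of a sample from $\mathbf y_k/s$ and an independent sample with means at most $\mathbf m_k/(\sigma K)$. The latter is empty with probability at least $1-d/(\sigma K)\ge1-\sigma$. It follows that $\nabla\Phi(\mathbf y_{k+1})\ge(1-\sigma)\nabla\Phi(\mathbf y_k)$ coordinatewise. As $\nabla\Phi$ is non-increasing,
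$$\Phi(\mathbf y_{k+1})-\Phi(\mathbf y_k)\ge\frac{1-\sigma}K\langle\mathbf m_k,\nabla\Phi(\mathbf y_k)\rangle.$$

Let $\mathbf z$ attain $A_S$. Conditionally on the past, step 3 and (3.1) give
$$\mathbb E\langle\mathbf m_k,\mathbf v_k\rangle\ge\langle\mathbf z,\nabla G(\mathbf y_k)\rangle\ge S\big(A_S-G(\mathbf y_k)\big).$$
Combine the two displays using Lem. 5.1, and take expectations. ∎

**Proof of Thm. 5.1(a).** Let $\beta=12\sqrt\kappa+22\kappa|\mathcal S|$, so that $\Phi\le(1+\beta)G$. We may assume $\bar G_K<1/2$. Sum (B.1) over $k<K/2$, with $\sigma=1/2$ and $S=1$:
$$(1+\beta)\bar G_K\ge\bar\Phi_K\ge\tfrac14\big(\tfrac12-\bar G_K\big).$$
Thus $\bar G_K\ge1/(10+8\beta)$. Finally, $\beta=O(1+\kappa\ln2T)=O(1+\ln N\ln(2T)/T)$. ∎

**Proof of Thm. 5.2(a).** It suffices to prove $\bar G_K\ge1-1/e-O(\varepsilon)$ for $\varepsilon\le1/10$, and then rescale $\varepsilon$. For large $C$, the assumptions imply
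$$K\ge d/\varepsilon^2,\qquad 1/T\le\kappa\le\varepsilon^2,\qquad22\kappa|\mathcal S|\le1/3.$$

Let $A=A_{1/\varepsilon^2}$ and $\Psi=\Phi-G$. On $P$, we have $G(\mathbf y/s)\le A$ when $s\ge\varepsilon^{-2}$. Only $O(\ln(1/\varepsilon))$ elements of $\mathcal S$ are smaller than $\varepsilon^{-2}$. Therefore
$$0\le\Psi\le A/3+O(\varepsilon)\quad\text{on }P.\tag{B.2}$$
In particular, $\Phi=O(1)$ on $P$.

Take $\sigma=\varepsilon$, $k_0=\lceil\varepsilon K\rceil$, and $k_1=\lfloor(1-\varepsilon)K\rfloor$. Summing (B.1) over $k<k_0$ with $S=\varepsilon^{-2}$ gives $\varepsilon^{-1}(A-\bar G_{k_0})\le O(1)$. That is,
$$\bar G_{k_0}\ge A-O(\varepsilon).\tag{B.3}$$

Next, (B.1) with $S=1$ gives, for $k_0\le k<k_1$,
$$1-\bar G_{k+1}\le\Big(1-\frac1K\Big)(1-\bar G_k)+\mathbb E\big[\Psi(\mathbf y_{k+1})-\Psi(\mathbf y_k)\big]+\frac{2\varepsilon}K.$$
The increments of $\Psi$ are non-negative. Iterating, and using (B.2) and (B.3), we obtain
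$$1-\bar G_K\le1-\bar G_{k_1}\le\frac{1-A}e+\frac A3+O(\varepsilon)\le\frac1e+O(\varepsilon).\qquad∎$$

## C Concentration of the Trajectory

Let $\boldsymbol\pi_k$ be the expectation of $\mathbf m_k$ given the history before iteration $k$. The *mass* of a set of items is the sum of their coordinates in $\mathbf y_k$.

**Lemma C.1.** *Suppose there are $\nu$ items other than loops, and $K\ge\nu^6$. With probability at least $1-1/\nu$,*
$$\Big\|\mathbf y_k-\frac1K\sum_{k'<k}\boldsymbol\pi_{k'}\Big\|_1\le\frac1\nu\qquad\text{for all }k\le K.\tag{C.1}$$

*Proof.* Each coordinate of the difference is a martingale with final variance at most $1/(4K)$. By Doob's $L^2$ inequality, its expected maximum absolute value is at most $K^{-1/2}\le\nu^{-3}$. Sum over the items and apply Markov's inequality. ∎

In the next two appendices we fix a trajectory satisfying (C.1). The other trajectories add at most $1/\nu$ to the expected ratio. Probabilities at iteration $k$ refer to fresh samples from $\mathbf y_k$, and are not conditioned on (C.1).

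## D Proof of Theorem 6.1

Comparing switches with fillers, and decoys with good items, yields two selection rules.

- **(R1)** A switch has $m_{k,i}=1$ if some sample contains no other switch of its cell. Otherwise it has $m_{k,i}=0$.
- **(R2)** A decoy of type $\ell$ has $m_{k,i}>0$ only if at least $j_\ell$ samples contain no other item covering its leaf.

In the next three lemmas we assume $k/K\le1-n^{-2}$, so that $1-y_{k,i}\ge n^{-2}$. Let $U_k(I)=\prod_{i\in I}(1-y_{k,i})$ be the probability that a sample avoids the set $I$.

**Lemma D.1.** *Suppose that each $i\in I$ can be selected only when at least $j$ samples avoid $I\setminus\{i\}$. Then $U_k(I)\ge\theta/2$, where $\theta=n^{-4}(n^3|I|)^{-1/j}$.*

*Proof.* Let $k'\le k$ be the last index with $U_{k'}(I)\ge\theta$. At each iteration strictly between $k'$ and $k$, a sample avoids $I\setminus\{i\}$ with probability at most $n^2\theta$. So $i$ is selected with probability at most $(Tn^2\theta)^j\le1/(n^3|I|)$.

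By (C.1), the mass of $I$ grows between $k'$ and $k$ by at most $\nu/K+n^{-3}+2/\nu\le2n^{-3}$. Hence $U_k(I)\ge\theta(1-n^2\cdot2n^{-3})\ge\theta/2$. ∎

**Lemma D.2.** *If $k/K\ge n^{-5}$ and $I$ is the set of switches of a cell, then $n^{-8}4^{-h}\le U_k(I)\le n^84^{-h}$.*

*Proof.* The lower bound follows from (R1) and Lem. D.1 with $j=1$. If the upper bound fails at $k$, it fails at all earlier iterations. By (R1), each switch was then selected with probability at least $n^84^{-h}$ throughout. By (C.1), the mass of $I$ is at least $n^3-1$. So $U_k(I)\le e^{1-n^3}<4^{-h}$, a contradiction. ∎

Iteration $k$ belongs to *slot* $r=\lfloor2Lk/K\rfloor+1\le2L$. A part of type $\ell$ is *on schedule* in that iteration if it selects only decoys from batches $b\le r+\ell$.

**Lemma D.3.** *If $k/K\ge n^{-5}$, every part of type $\ell$, $0\le \ell<L$, is on schedule with probability at least $1-n^{-5}$.*

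*Proof.* We use induction on $k$. Fix a part of type $\ell$, and put $j=j_\ell$ and $b=r+\ell$. Its group has $Z=M_\ell2^n$ leaves in batch $b$. Define the *depth* of a leaf as $-\ln U_k(I)$, where $I$ is the set of its decoys.

*Step 1: the average depth of these leaves is at most $n/(4j)$.* There are three contributions.

1. *Types above $\ell$.* A leaf has at most $2^{n+o(n)}\le e^n/n^3$ decoys. By (R2), Lem. D.1 applies to those of higher type, with $16j$ in place of $j$. They contribute at most $n/(16j)+\ln(2n^4)\le n/(15j)$ to each depth.
2. *Type $\ell$ during slot $r$.* This mass is at most $a_\ell/(2L)=nZ/(16j)$ in total, and at most $1/2$ per item.
3. *Types below $\ell$, and type $\ell$ before slot $r$.* This mass was placed either at an iteration $k'<n^{-5}K$ or off schedule. The parts concerned have total capacity at most $nLZ/4$. By induction and (C.1), the mass is at most $3n^{-5}\cdot nLZ/4+2/\nu\le Zn^{-3}$.

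The derivative of $-\ln(1-y)$ is at most $2$ on $[0,1/2]$, and at most $n^2$ on $[0,1-n^{-2}]$. So the average depth is at most
$$\frac n{15j}+\frac n{8j}+\frac1n\le\frac n{4j}.$$

*Step 2: some leaf of batch $b$ is uncovered in the first $j$ samples.* Call a leaf *shallow* if its depth is at most $n/(2j)$. By Step 1, at least half of the $Z$ leaves are shallow. Hence at least $M_\ell/3$ cells of the group each have at least $2^{n-2}$ shallow leaves in batch $b$.

Consider such a cell. The first $j$ samples avoid all decoys of a given shallow leaf with probability at least $e^{-n/2}$, independently across leaves. So this happens for some leaf with probability at least $1/2$. Independently, they avoid the cell's switches with probability at least $(n^{-8}4^{-h})^j$, by Lem. D.2. Different cells are independent, so the statement of this step fails with probability at most
$$\exp\big(-M_\ell\,n^{-8j}4^{-hj}/6\big)=\exp\big(-2^hn^{-8j}/6\big).$$

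*Step 3: for every cell of the group, at most $j$ samples avoid its switches.* By Lem. D.2 and a union bound, this fails with probability at most
$$M_\ell\,(Tn^84^{-h})^{j+1}\le2^{-h}n^{10(j+1)}.$$

Since $j\ln n=o(h)$, the two failure probabilities sum to at most $n^{-5}$. Suppose neither failure occurs. By Step 2, the part has $a_\ell$ decoys with estimate at least $j/T+(3L-b)\omega$. By Step 3, all decoys of later batches have strictly smaller estimates. So do the good items. The part is therefore on schedule. ∎

To finish, note that the good items form a feasible set of weight
$$W\ge\sum_{\ell<L}\frac M{M_\ell}\,a_\ell\,\frac{j_\ell}{2T}=\frac{nL^2M2^n}{16T}.$$
By Lem. D.3 and (C.1), the final mass on the good items of a part of type $\ell$ is at most $2n^{-2}a_\ell$. This includes the initial and final iterations that the lemma does not cover. All other elements together weigh at most $3LM2^n+1$. Since $G^*\ge W$,
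$$\frac{\mathbb E\,G(\mathbf y_K)}{G^*}\le\frac{3LM2^n+1}W+\frac2{n^2}+\frac1\nu=O\Big(\frac T{nL}\Big).\qquad∎$$

## E Proof of Theorem 6.2

The assumptions give $T\le d^{1/40}$. Let $q_u$ be the probability that a sample from $\mathbf y_k$ contains a decoy of column $u$, and let $\bar q$ be the average of $q_u$ over $u\le d'$.

**Lemma E.1.** *For every $k\le K$, we have $\bar q\le1-e^{-1/(1-\eta)}+O(d^{-1/3})\le2/3$.*

*Proof.* Define the *score* of column $u$ as $\omega_u$ plus the average, over the samples, of the column's uncovered weight. These averages are multiples of $1/(dT)$, so the scores are distinct. Let $w_{k,u}$ be the probability that $u$ has the top score at iteration $k$.

The estimate of $(o,u)$ is at least the score of $u$, with equality if $(o,u)$ is in no sample. Selecting $(o,u)$ requires that it have a largest estimate among the decoys of its part. That event does not depend on coordinate $(o,u)$ of the samples. If it occurs and $(o,u)$ is in no sample, then $u$ has the top score. Hence
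$$\pi_{k,(o,u)}\,(1-y_{k,(o,u)})^T\le w_{k,u}.\tag{E.1}$$

Put $W_u=\frac1K\sum_{k<K}w_{k,u}$, so that $\sum_uW_u=1$. All but at most $\sqrt d$ columns have $W_u\le d^{-1/2}$. For these, induction on $k$ using (E.1) and (C.1) gives
$$y_{k,(o,u)}\le(1+d^{-1/3})W_u+1/\nu\le2d^{-1/2},$$
because $(1-2d^{-1/2})^{-T}\le1+d^{-1/3}$. For these columns, therefore,
$$1-q_u\ge\exp\big(-(1+O(d^{-1/3}))\,dW_u-O(1/d)\big).$$
Jensen's inequality gives $1-\bar q\ge e^{-d/d'}-O(d^{-1/3})$. ∎

**Lemma E.2.** *The mass on the good items never exceeds $1$.*

*Proof.* Assume this holds at iteration $k$. Let $\hat q_u$ be the fraction of samples containing a decoy of column $u$. Let $\hat o$ be the average fraction of the good items present in a sample. Every good item has estimate $1-\frac1d\sum_u\hat q_u$. Every decoy of column $u$ has estimate greater than $d^{-1/4}+1-\hat q_u-\hat o$.

By Hoeffding's inequality, except with probability $e^{-\Omega(\sqrt d)}$,
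$$\hat o\le\tfrac12d^{-1/4}\qquad\text{and}\qquad\frac1d\sum_u\hat q_u\ge(1-\eta)\bar q-\tfrac12d^{-1/4}.$$
In that case no good item is selected, provided that some column has $\hat q_u\le(1-\eta)\bar q$.

Such a column certainly exists if $\bar q=0$. Otherwise, put $b=(1+\eta)\bar q\le3/4$ and $z=\lfloor(1-\eta)\bar qT\rfloor/T$. By Markov's inequality, at least $\eta d'/2$ columns have $q_u\le b$. For each of them, the standard bound on binomial probabilities [17] gives
$$\Pr[\hat q_u\le z]\ge\Pr[\mathrm{Bin}(T,b)=zT]\ge\frac{e^{-T\,\mathrm{KL}(z\|b)}}{T+1}.$$
Here $\mathrm{KL}(z\|b)\le(b-z)^2/(b(1-b))$ and $0\le b-z\le\min\{b,\,2\eta b+1/T\}$. Treating $bT\le1$ and $bT>1$ separately, we get $T\,\mathrm{KL}(z\|b)\le32\eta^2T+8$. For small $c$, the displayed probability is thus at least $d^{-1/2}$.

The $\hat q_u$ are independent, so a suitable column exists except with probability $e^{-d^{1/4}}$. Each good item therefore has $\pi_{k,i}\le d^{-2}$. By induction and (C.1), their mass at the next iteration is at most $1/d+1/\nu\le1$. ∎

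The private weights contribute at most $2d^{3/4}$ to $G(\mathbf y_K)$. The two lemmas then give
$$G(\mathbf y_K)\le d\Big[(1-\eta)\big(1-e^{-1/(1-\eta)}\big)+O(d^{-1/4})\Big].$$
The function $\alpha\mapsto\alpha(1-e^{-1/\alpha})$ is concave, with derivative $1-2/e>1/4$ at $\alpha=1$. Since $G^*\ge d$, $\eta\ge8\varepsilon$, and $\varepsilon\ge d^{-1/100}$,
$$\frac{\mathbb E\,G(\mathbf y_K)}{G^*}\le1-\frac1e-2\varepsilon+O(d^{-1/4})<1-\frac1e-\varepsilon.\qquad∎$$
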